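# On the necessity of nondegeneracy for quick steps of the Markov search for extremum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Localized grids and Markov random searches converge quickly when the sublevel sets of the objective function fill a fixed part of a ball. We prove a converse for one step of a search on the torus. The method knows a sublevel set up to a shift, starts from one uniformly distributed point of it, and must reach its better half, whatever that half is. For a family of sets, this can be done at bounded cost with each prescribed reliability if and only if the sets are nondegenerate: apart from a portion of arbitrarily small relative measure, each fills a fixed part of a ball of a shift-invariant doubling pseudometric, which may depend on the set. The proof rests on an inequality valid for every probability density on a compact metrizable abelian group. If a Metropolis chain with any symmetric law of increments has relaxation time at most $\tau\ge1$, then the differential evolution move $z+y-x$, built from three independent samples, is accepted with probability at least $(2\tau)^{-C\tau}$. Here $C$ is an absolute constant, and the bound is sharp up to a logarithmic factor in the exponent.

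## 1. Introduction

Tikhomirov [1] showed that the localized grids of Niederreiter and Peart [2] find the global minimum of a nondegenerate function with accuracy $\varepsilon$ in $O(|\ln\varepsilon|)$ evaluations. The proof goes step by step. The current point lies in a sublevel set, this set fills a fixed part of a ball, and a grid of bounded size around the point therefore meets the next sublevel set. The bounds $O(\ln^2\varepsilon)$ and $O(|\ln\varepsilon|\ln|\ln\varepsilon|)$ for Markov random searches [3] have the same origin. Quick tree searches need a related condition with respect to a given partition [4, 5].

Another way to a logarithmic number of steps is to sample each sublevel set uniformly, as in pure adaptive search [6], or to sample Gibbs distributions, as in simulated annealing [7]. Here the cost of a step is governed by the relaxation time of a Markov chain.

These are sufficient conditions. They leave open whether a cleverly chosen grid, or law of increments, could explore quickly a set that resembles no ball. The lower bounds known to us restrict the increments in advance. They are symmetric with respect to a given metric in [8], and Gaussian, with a smooth target density, in [9, 10]. The law of increments itself says little about the set: a few random increments already give a quickly mixing walk on a whole finite group [11].

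This work answers the question for arbitrary increments, even ones chosen with full knowledge of the set.

- Theorem 1 bounds from below the relaxation time of every reversible chain driven by a random grid. The bound involves only the success rate of the difference move of differential evolution [12, 13].
- Theorem 2 shows that a distribution with bounded relaxation time is essentially uniform on a large part of a ball.
- Theorem 3 shows that four properties of a family of sets are equivalent: a step of bounded cost, quick sampling, success of the difference move, and nondegeneracy in some invariant pseudometric.

No constant in these theorems depends on the dimension. The results concern single steps that start from one point, and chains in equilibrium. They do not bound the whole run of a method on one fixed function, or the cost of methods that keep many points.

The main new tool is lemma 1, which says that the total displacement of a quickly mixing chain carries little information about its starting point. Permuting commuting increments is a classical device, used in the proof of the Choquet–Deny theorem by the Hewitt–Savage law [14]. Our use of successive draws resembles entropy proofs of bounds for permanents [15].

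## 2. Optimization Space

Let $X$ be a compact metrizable abelian group with Haar probability measure $\mu$. In sections 3 and 4, lemma 2 and theorem 3, $X$ is the torus $(0,1]^d$ with addition modulo 1. All sets and functions are Borel.

No metric is fixed. Given a continuous shift-invariant pseudometric, let $B_r(x)$ be its ball and put $\varphi(r)=\mu(B_r(x))$. A ball of radius $r>0$ is called *$K$-regular* if $\varphi(2s)\le K\varphi(s)$ for $0<s\le r$.

For $\mu(S)>0$, let $\pi_S$ be the uniform distribution on $S$. Put
$$e(S)=\mathsf P\{z+y-x\in S\},$$
where $x,y,z$ are independent with law $\pi_S$. We use two results of additive combinatorics.

**Fact A** (Balog–Szemerédi–Gowers theorem, in the form of [16, theorem 5.4]). Let $e(S)\ge1/K_0$. Then there are a number $K_1\le(2K_0)^{O(1)}$ depending only on $K_0$, a point $t$, and a compact symmetric neighborhood $H$ of zero such that $H+H$ is covered by $K_1$ shifts of $H$ and
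$$\mu(H)\le K_1\mu(S),\qquad \mu(S\cap(t+H))\ge\mu(S)/K_1 .$$

In [16] both $S$ and $H$ are open. The form above follows by approximating $S$ from outside by an open set and replacing $H$ with the closure of $H+H$.

**Fact B** (Sanders [17]). Let $U$ be a compact symmetric neighborhood of zero whose $k$-fold sums satisfy $\mu(kU)\le k^D\mu(U)$ for all $k\ge2$. Then $U$ lies in a $K_2$-regular ball of measure at most $K_2\mu(U)$, where $K_2$ depends only on $D$.

## 3. Objective Function

The objective function $f$ is only assumed to be bounded. Its sublevel sets are the sets $\{f\le c\}$. We call a set $S$ of positive measure *$(K,\eta)$-nondegenerate* if some continuous shift-invariant pseudometric has a $K$-regular ball $B_r(x)$ with
$$\varphi(r)\le K\mu(S),\qquad \mu(S\setminus B_r(x))\le\eta\,\mu(S). \tag{1}$$

This extends the notion used in [1]. There the metric is fixed and $f$ has a minimum point $x_*$. The set $M_r$ consists of the points of $B_r(x_*)$ that are better than all points outside that ball, and it must contain a ball of radius $\vartheta r$. A sublevel set of radius $r$ about $x_*$ contains $M_{r'}$ for all $r'<r$. Hence it is $(K,0)$-nondegenerate with $K=K(d,\vartheta)$.

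## 4. Search Objective

Fix a set $S$ of positive measure. Consider all functions that have sublevel sets $A+t\subset S+t$, where the shift $t$ is arbitrary and $A\subset S$ is any set with $\mu(A)=\mu(S)/2$.

A *step for $S$ of cost $n$* is a randomized procedure which receives a point $\xi$, uniform on $S+t$, and the value $f(\xi)$. It then evaluates $f$ at no more than $n$ points, chosen adaptively. It may depend on $S$ in any way, but not on $f$ or $t$.

The step succeeds if $\xi$ or one of the new points lies in $A+t$. It has *reliability $1-\eta$* if it succeeds with probability at least $1-\eta$ for each function considered.

A *grid step* evaluates $f$ at $\xi+a_1,\dots,\xi+a_n$, where the random grid $(a_1,\dots,a_n)$ is independent of $\xi$. The searches of [1–3] are built from steps of this form.

## 5. Grid Chains and the Difference Move

Let $\pi$ be a probability distribution on $X$ with density $\psi$. The parameters of the following algorithm are a law $p$ on $X^n$, $n\ge1$, and an arbitrary selection rule $k$.

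**Algorithm 1**

Step 1. Draw $\xi_0$ from $\pi$ and set $i\leftarrow1$.

Step 2. Independently of the past, draw a grid $Q_i=(a_1,\dots,a_n)$ from $p$. Put $a_0=0$.

Step 3. Draw an index $j_i\in\{0,\dots,n\}$ with probabilities $k(j\mid\xi_{i-1},Q_i)$.

Step 4. Set $\xi_i\leftarrow\xi_{i-1}+a_{j_i}$ and $i\leftarrow i+1$. Go to step 2.

If its transition operator $P$ is reversible with respect to $\pi$, we call $\{\xi_i\}$ a *grid chain for $\pi$* with $n$ trial points. Its *relaxation time* is at most $\tau\ge1$ if
$$\operatorname{Var}_\pi g\le\tau\langle g,(I-P)g\rangle_\pi\quad\text{for all } g\in L^2(\pi).$$
The Metropolis chain with any symmetric law of increments is a grid chain with $n=1$.

The *difference move* takes independent points $x,y,z$ with law $\pi$. It proposes $z'=z+y-x$ and accepts with probability $\min\{1,\psi(z')/\psi(z)\}$. For sets $A,B$, let $D(A,B)$ be the probability that $x,z\in A$, that $y,z'\in B$, and that the move is accepted. Thus
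$$D(A,B)=\int_A\int_B m(y-x)\,\pi(dy)\,\pi(dx),\qquad m(a)=\int_{A\cap(B-a)}\min\{\psi(z),\psi(z+a)\}\,\mu(dz).$$
Note that $D(A,B)=D(B,A)$. The acceptance rate is $D(X,X)$, and it equals $e(S)$ when $\pi=\pi_S$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose that $\pi$ has a grid chain with $n$ trial points and relaxation time at most $\tau$. Then, for all sets $A,B$ of positive probability,*
$$D(A,B)\ge u^{-Cu},\qquad u=\frac{2n\tau}{\pi(A)\pi(B)}. \tag{2}$$

Replace $P$ by $(I+P)/2$. This is again a grid chain, because $a_0=0$. From now on the norm of $P$ on functions with zero mean is at most $\lambda=1-1/(2\tau)$. Put $\kappa=2n\tau$.

**Lemma 1.** *Let $N\ge1$ and $\Delta=\xi_N-\xi_0$. For every $\Omega\subset X\times X$ and every $v>0$,*
$$\mathsf P\{(\xi_0,\Delta)\in\Omega\}\le e^{v}\sup_a\pi\{x:(x,a)\in\Omega\}+\frac{\kappa(2+\ln N)}{v}. \tag{3}$$

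**Proof.** Call a pair $\zeta=(Q,j)$ a *move*, and let $s(\zeta)=a_j$ be its displacement. All moves $\zeta_i=(Q_i,j_i)$ of the chain have the same law
$$\nu(dQ,j)=p(dQ)\,\bar k(j\mid Q),\qquad \bar k(j\mid Q)=\int k(j\mid x,Q)\,\pi(dx).$$
Put $w(x,\zeta)=k(j\mid x,Q)/\bar k(j\mid Q)$, and $w=0$ where $\bar k=0$. For $\pi$-almost every $x$, the move made from $x$ has density $w(x,\cdot)$ with respect to $\nu$. For $\nu$-almost every $\zeta$, the function $w(\cdot,\zeta)$ has $\pi$-mean 1. Since $k^2\le k$, we have $\iint w^2\,d\pi\,d\nu\le n+1$. Therefore
$$\int\operatorname{Var}_\pi w(\cdot,\zeta)\,\nu(d\zeta)\le n .$$
For $l\ge i$, conditioning on the history up to $\xi_{l-1}$ gives
$$\mathsf E\,w(\xi_{i-1},\zeta_l)=\int\big\langle w(\cdot,\zeta),P^{l-i}w(\cdot,\zeta)\big\rangle_\pi\,\nu(d\zeta)\le1+n\lambda^{l-i}. \tag{4}$$

For a point $x$ and moves $\zeta_1,\dots,\zeta_N$, define
$$x_i=x+s(\zeta_1)+\dots+s(\zeta_i),\qquad W_i=\frac1{N-i+1}\sum_{l=i}^N w(x_{i-1},\zeta_l).$$
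The law of $(\xi_0,\zeta_1,\dots,\zeta_N)$ has density $L=\prod_i w(x_{i-1},\zeta_i)$ with respect to $\pi\otimes\nu^{\otimes N}$. Put $G=L/\prod_iW_i$ where $L>0$, and $G=0$ elsewhere.

The number $G/N!$ is the probability of an ordering in the following experiment. Put the $N$ given moves in an urn and start at $x$. Draw the moves one at a time without replacement, with weights $w(\text{current point},\cdot)$, and perform each move drawn. Stop if all remaining weights vanish. Then $G/N!$ is the probability of drawing the moves in the order $1,\dots,N$. Consequently, the average of $G$ over all permutations of the moves is at most 1.

The measure $\nu^{\otimes N}$ is invariant under these permutations. So is the sum $\Sigma=\sum_i s(\zeta_i)$, because $X$ is abelian. Let $Y=\sum_i\ln W_i$, evaluated along the chain. For every $\Phi\ge0$ we obtain
$$\mathsf E\big[\Phi(\xi_0,\Delta)e^{-Y}\big]=\int\Phi(x,\Sigma)\,G\;d\pi\,d\nu^{\otimes N}\le\int\Phi(x,\Sigma)\;d\pi\,d\nu^{\otimes N}\le\sup_a\int\Phi(x,a)\,\pi(dx). \tag{5}$$

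Taking $\Phi=1$ gives $\mathsf EY^-\le\mathsf Ee^{-Y}\le1$. By (4), $\mathsf EW_i\le1+\kappa/(N-i+1)$. Jensen's inequality then gives $\mathsf EY\le\kappa(1+\ln N)$, and so $\mathsf EY^+\le\kappa(2+\ln N)$. Finally,
$$\mathsf P\{(\xi_0,\Delta)\in\Omega\}\le e^v\,\mathsf E\big[1_\Omega(\xi_0,\Delta)e^{-Y}\big]+\mathsf P\{Y>v\}.$$
Estimate the first term by (5) and the second by Markov's inequality. ∎

**Proof of theorem 1.** Put $\beta=\pi(A)\pi(B)$, so that $u=\kappa/\beta\ge2$ and $\beta\ge2/u$. Let
$$N=\lceil C_0u^3\rceil,\qquad v=16u(2+\ln N),\qquad \delta=\beta e^{-v}/16 .$$
Choose the absolute constant $C_0$ so large that $N/u\ge v+\ln(64u^2)$ for all $u\ge2$. Then
$$\lambda^N\le e^{-N/u}\le\beta^2e^{-v}/256. \tag{6}$$

The event $E=\{\xi_0\in A,\ \xi_N\in B\}$ has probability at least $\beta-\lambda^N\ge\beta/2$. By reversibility, after exchanging $A$ and $B$ if necessary, the event
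$$E'=E\cap\{\psi(\xi_N)\ge\psi(\xi_0)\}$$
has probability at least $\beta/4$.

Put $g_A=1_A\sqrt\psi$, $g_B=1_B\sqrt\psi$ and
$$b(a)=\int g_A(z)g_B(z+a)\,\mu(dz).$$
Apply lemma 1 to
$$\Omega=\{(x,a):\ x\in A,\ x+a\in B,\ \psi(x+a)\ge\psi(x),\ b(a)\le\delta\}.$$
On $\Omega$ we have $\psi(x)\le g_A(x)g_B(x+a)$. Hence each section of $\Omega$ with $a$ fixed has $\pi$-measure at most $\delta$. By (3), the event $E'\cap\{b(\Delta)\le\delta\}$ has probability at most $\beta/16+\beta/16$. It follows that
$$\mathsf E[1_E\,b(\Delta)]\ge\delta\beta/8=\beta^2e^{-v}/128. \tag{7}$$

We now replace the pair $(\xi_0,\xi_N)$ by an independent pair. Put $F_t(x)=1_A(x)g_A(x+t)$ and $G_t(y)=1_B(y)g_B(y+t)$. Then
$$1_A(x)1_B(y)\,b(y-x)=\int F_t(x)G_t(y)\,\mu(dt).$$
The integrals of $\|F_t\|_\pi^2$ and $\|G_t\|_\pi^2$ over $t$ are at most 1. By the norm bound on $P$ and the Cauchy–Schwarz inequality,
$$\mathsf E[1_E\,b(\Delta)]=\int\langle F_t,P^NG_t\rangle_\pi\,\mu(dt)\le\int_A\int_Bb(y-x)\,\pi(dy)\,\pi(dx)+\lambda^N .$$
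By (6) and (7), the last double integral is at least $\beta^2e^{-v}/256$.

A product of two numbers equals the product of their minimum and their maximum, so the Cauchy–Schwarz inequality gives $b(a)^2\le2m(a)$. Therefore
$$D(A,B)\ge\tfrac12\big(\beta^2e^{-v}/256\big)^2 .$$
Since $\beta\ge2/u$ and $v=O(u\ln u)$, this proves (2). ∎

**Comment 1.**

1. Let $\mathcal E=-\ln D(X,X)$. Every grid chain for $\pi$ satisfies $n\tau\ge c\,\mathcal E/\ln(2+\mathcal E)$, where $c>0$ is absolute. This applies to simulated annealing at each fixed temperature, whatever symmetric increments it uses.

2. Only the logarithm could be removed from this bound. Let $S=[0,1/4]^d$ on the torus, so that $e(S)=(2/3)^d$. Choose a coordinate at random, add to it a uniform element of the circle, and reject the result if it leaves $S$. With probability $1/4$ the coordinate is redrawn uniformly. This chain has $n=1$ and, by the Efron–Stein inequality, relaxation time at most $4d$.

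## 6. Necessity of Nondegeneracy

Suppose that $\pi$ has a grid chain with $n\tau\le T$. Put $h(\sigma)=u^{-Cu}$ with $u=2T/\sigma^2$. By theorem 1,
$$D(A,B)\ge h(\sigma)\quad\text{whenever }\pi(A),\pi(B)\ge\sigma. \tag{8}$$

**Theorem 2.** *Let $\pi$ have a grid chain with $n\tau\le T$, and let $0<\eta\le1/4$. Then there are a number $K=K(T,\eta)$, a set $S_0$ and a $K$-regular ball $B_r(x)$ such that*
$$\pi(S_0\cap B_r(x))\ge1-3\eta,\qquad \sup_{S_0}\psi\le K\inf_{S_0}\psi,\qquad \varphi(r)\le K\mu(S_0).$$

**Proof.** Put
$$s_1=\inf\{s:\pi\{\psi\le s\}\ge\eta\},\qquad s_2=\sup\{s:\pi\{\psi\ge s\}\ge\eta\},\qquad S_0=\{s_1\le\psi\le s_2\}.$$
Then $s_1>0$ and $\pi(S_0)\ge1-2\eta\ge1/2$.

The sets $\{\psi\ge s_2\}$ and $\{\psi\le s_1\}$ both have probability at least $\eta$. A move from the first to the second is accepted with probability at most $s_1/s_2$. By (8), $s_2\le Rs_1$, where $R=1/h(\eta)$. Hence
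$$\frac1{2R}\le s_1\mu(S_0)\le s_2\mu(S_0)\le R .$$
It follows that
$$h(1/2)\le D(S_0,S_0)\le(s_2\mu(S_0))^3e(S_0)\le R^3e(S_0).$$
Apply fact A to $S_0$. It gives $H$, $t$ and $K_1=K_1(T,\eta)$, and the set $A_0=S_0\cap(t+H)$ satisfies $\pi(A_0)\ge1/(2RK_1)$.

Let $\sigma=\min\{\eta,1/(2RK_1)\}$. If $V\subset S_0$ and $\pi(V)\ge\eta$, then $D(A_0,V)\ge h(\sigma)$. Thus $m(a)\ge h(\sigma)$ for some $a$, where $m$ is formed from $A_0$ and $V$. This implies
$$\pi(V\cap(A_0+a))\ge h(\sigma).$$
Apply this repeatedly to the part of $S_0$ not yet covered. We obtain $q\le1/h(\sigma)$ shifts $H+t_1,\dots,H+t_q$ that cover $S_0$ up to probability $\eta$.

The set $U=H+\{0,\pm t_1,\dots,\pm t_q\}$ is a compact symmetric neighborhood of zero, and $\mu(U)\le(2q+1)K_1\mu(S_0)$. Write $H+H\subset Z+H$ with $|Z|\le K_1$. Then $kH\subset(k-1)Z+H$, and $(k-1)Z$ has at most $k^{K_1}$ elements. Therefore, for $k\ge2$,
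$$\mu(kU)\le k^{K_1}(2k+1)^q\mu(H)\le k^{K_1+3q}\mu(U).$$
Fact B now gives the required ball. ∎

The next lemma passes from an arbitrary step to a chain. The removal of a poorly connected part in its proof is a standard argument from graph partitioning.

**Lemma 2.** *Let $0<\eta\le1/10$, and let $S$ have a step of cost $n\ge1$ and reliability $1-\eta$. Put $M=2^n$, or $M=n$ if the step is a grid step. Then there is $S'\subset S$ with $\mu(S')\ge(1-2\eta)\mu(S)$ such that $\pi_{S'}$ has a grid chain with one trial point and relaxation time at most $32M^2/\eta^2$.*

**Proof.** Write $\pi=\pi_S$, and let $A\subset S$ have $\pi(A)=1/2$. Take $t$ uniform on $X$. Let $f$ equal 0 on $A+t$, 1 on $(S\setminus A)+t$, and 2 elsewhere. The starting point is $\xi=t+x$, where $x$ has law $\pi$. The point $\xi$ is independent of $x$.

Fix $\xi$ and the random choices of the step. If $x\notin A$, then $f(\xi)=1$ and every answer before the first success is 1 or 2. So all points examined up to that success belong to a list of fewer than $2^n$ points, and this list does not depend on $x$ or $A$. Subtract $\xi$ from its points and pad it to length $M$. For a grid step, take its own grid. We obtain a random grid $Q$ of $M$ points, independent of $x$, such that for every half $A$ of $S$
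$$\mathsf P\{x\in A\ \text{ or }\ (x+Q)\cap A\ne\varnothing\}\ge1-\eta. \tag{9}$$

Let $a$ be a uniformly chosen point of $Q$ with an independent random sign. For $U,V\subset S$ put
$$J(U,V)=\mathsf P\{x\in U,\ x+a\in V\}.$$
The function $J$ is symmetric. If $2\eta\le\pi(U)\le1/2$, choose a half $A\subset S\setminus U$. By (9), with probability at least $\eta$ we have $x\in U$ and $x+Q$ meets $A$. Hence
$$J(U,S\setminus U)\ge c,\qquad c=\frac{\eta}{2M}. \tag{10}$$
By symmetry, (10) holds whenever $2\eta\le\pi(U)\le1-2\eta$.

Let $\mathcal U$ be the family of sets $U\subset S$ with $\pi(U)\le1-2\eta$ and $J(U,S\setminus U)\le c\,\pi(U)$. By (10), all its members have $\pi(U)<2\eta$. It contains the empty set and is closed under unions of increasing sequences. By exhaustion, it has a member $U$ that is maximal up to null sets. Put $S'=S\setminus U$.

Let $V\subset S'$ and $0<\pi(V)\le\pi(S')/2$. Then $\pi(U\cup V)\le1/2+\eta\le1-2\eta$, and
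$$J(U\cup V,S'\setminus V)\le c\,\pi(U)+J(V,S'\setminus V).$$
By maximality, $J(V,S'\setminus V)>c\,\pi(V)$.

Consider the chain on $S'$ that proposes $x+a$ and rejects points outside $S'$. It is reversible with respect to $\pi_{S'}$, and we have shown that its conductance is at least $c$. By the Cheeger inequality of Lawler and Sokal [18], its spectral gap is at least $c^2/8$. ∎

**Theorem 3.** *Let $\mathcal S$ be a family of sets of positive measure in tori of any dimensions, for example the sublevel sets of one function that have positive measure. Read each assertion below as follows: for every $\eta\in(0,1/10]$ there is $K$ such that the assertion holds for all $S\in\mathcal S$. Then the four assertions are equivalent.*

*(a) The set $S$ has a step of cost at most $K$ and reliability $1-\eta$.*

*(b) There is $S'\subset S$ with $\mu(S')\ge(1-\eta)\mu(S)$ such that $\pi_{S'}$ has a grid chain with $n\tau\le K$.*

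*(c) The grid of $K$ independent differences $y-x$ of independent uniform points of $S$ is a step of reliability $1-\eta$.*

*(d) The set $S$ is $(K,\eta)$-nondegenerate.*

**Proof.** In each implication, the new constant depends only on the old one and on $\eta$.

(a)⇒(b). This is lemma 2, with $2\eta$ in the conclusion.

(b)⇒(d). Apply theorem 2 to $\pi_{S'}$. Here $S_0\subset S'$, so (1) holds with $4\eta$ in place of $\eta$.

(d)⇒(a). Use independent uniform points of $B_{2r}(0)$ as the grid. With probability at least $1-\eta$, the starting point lies in the shifted ball from (1). In that case each trial point hits the better half with probability at least
$$(1/2-\eta)\mu(S)/\varphi(2r)\ge1/(4K^2).$$
So $\lceil4K^2\ln(1/\eta)\rceil$ points give reliability $1-2\eta$.

(b)⇒(c). Use (8) for $\pi_{S'}$, and put $h=h(\eta)$. Fix a half $A$ of $S$. Then $\pi_{S'}(A\cap S')\ge1/2-\eta\ge\eta$. With $x,y$ uniform on $S$, put
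$$U=\{z\in S':\ \mathsf P\{z+y-x\in A\}<h/2\}.$$
Suppose that $\pi_{S'}(U)\ge\eta$. For $z$ uniform on $S'$ we would then have
$$h/2\ge\mathsf P\{z\in U,\ z+y-x\in A\}\ge(1-\eta)^2D(U,A\cap S')>h/2 ,$$
which is impossible. Hence a uniform point of $S$ lies in $S'\setminus U$ with probability at least $1-2\eta$. So $\lceil2h^{-1}\ln(1/\eta)\rceil$ differences give reliability $1-3\eta$.

(c)⇒(a). The grid in (c) depends only on $S$, so it is an admissible step. ∎

**Comment 2.**

1. Reducing the measure of the sublevel set to $\varepsilon$ takes $m\approx\log_2(1/\varepsilon)$ halvings. Suppose that these $m$ sublevel sets have steps of reliability $1-\eta$ and total cost at most $cm$. For any $\delta>0$, at most $\delta m$ steps cost more than $c/\delta$. All the other sets are then $(K,8\eta)$-nondegenerate with $K=K(c/\delta,\eta)$. In this sense, a logarithmic bound obtained level by level forces nondegeneracy.

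2. The freedom to choose the metric matters. Near the origin of the plane, $|x_2|+|x_1|^3$ is degenerate in the sense of [1]. Its sublevel sets nevertheless satisfy (d) for the metric $\max\{|x_1|,|x_2|^{1/3}\}$.

3. The curved valley $f=|x_2-x_1^2|+|x_1|^3$ is different. Let $S_r=\{f\le r^3\}$ with $r$ small. If $x,y,z$ and $z+y-x$ all lie in $S_r$, then $|(y_1-x_1)(z_1-x_1)|\le2r^3$. The law of $x_1/r$ is continuous and does not depend on $r$, so $e(S_r)\to0$. By theorem 1, (b) would keep $e(S_r)$ away from zero. Hence no choice of metric or grids gives this function steps of bounded cost at every reliability.

4. The constants in theorems 2 and 3 are very large, and we do not claim that they are optimal. Assertion (c) uses exact uniform samples from $S$; it does not describe the evolution of a finite population.

For binary strings, theorem 1 gives a structural conclusion with an explicit constant. It covers every distribution of mutation masks.

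**Statement 1.** *Let $X=\{0,1\}^m$ with addition modulo 2, and let $\pi_S$ have a grid chain with $n\tau\le T$. Then some affine subspace $V$ satisfies $|V|\le K|S|$ and $|S\cap V|\ge|S|/K$, where $K=(2T)^{C'T}$ and $C'$ is absolute.*

**Proof.** By theorem 1, $e(S)\ge(2T)^{-2CT}$. Fact A gives $H$ and $t$ with $K_1=(2T)^{O(T)}$ and $|H+H|\le K_1|H|$. By the theorem of Gowers, Green, Manners and Tao [19], such a set is covered by $2K_1^{12}$ cosets of a subspace of size at most $|H|$. After a shift by $t$, one of these cosets contains at least $|S|/(2K_1^{13})$ points of $S$. ∎

## 7. Conclusion

For steps that start from one uniform point and must work for every possible better half, nondegeneracy is necessary as well as sufficient. The only allowances are a free choice of the invariant pseudometric and a small exceptional part of the set. The same geometry is forced on any distribution that a reversible grid chain samples in bounded relaxation time. Whenever specially designed steps of bounded cost exist for every reliability, bounded grids of differences of uniform points of the set work too.
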